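# A Square-Root Law for Probing Frequencies in Model-Free Voltage Control of Linearized Meshed Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremum seeking voltage controller of Chen, Poveda and Li uses $N$ probing frequencies for $N$ controllable injections. We determine how many frequencies are needed to recover the voltage sensitivities of a linearized network with a common R/X ratio, unknown topology, any number of hidden buses, and at most $c$ independent loops. Recovery is from exact demodulated data and must succeed almost surely for each fixed network. If the monitored buses are the device buses, the answer is between $\lfloor\sqrt{6c}\rfloor+1$ and $\lfloor\sqrt{6c}\rfloor+3$, capped at $N$. If even one further bus is monitored, it is between $c$ and $3c+3$, again capped at $N$. For strictly convex costs, the upper bounds are attained by a semi-globally practically asymptotically stable controller, whose decoder is not claimed to be computationally efficient. The lower bounds also constrain fixed-amplitude controllers whose averaged dynamics converge globally to the optimum.

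## I. Introduction

A voltage controller needs to know how the voltages respond to the injections. Extremum seeking (ES) obtains this information by adding sinusoids to the injections and demodulating the measurements [1], [2]. Chen, Poveda and Li [1] combine ES with projected primal-dual gradient dynamics (P-PDGD) to enforce capacity and voltage limits without a network model. Their design gives each injection its own frequency. These frequencies must be resolved by filters and fit within the actuator bandwidth, which limits the number of devices.

An arbitrary affine plant needs all $N$ frequencies. A power network, however, obeys Kirchhoff's laws and usually has far fewer loops than buses. Cavraro and Kekatos [3] identify a radial feeder with one probing action per probing bus, and name meshed grids as a direction for further work. Radial feeders with hidden buses are also treated in [4]. Few measurements suffice for sparse networks when every node is observed [5], but eliminating hidden buses destroys sparsity. The theory of planar resistor networks [6] allows hidden nodes and loops, and starts from the entire response matrix.

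**Contributions.** For linearized networks with a common R/X ratio and at most $c$ loops, we prove the following. All counts are capped at $N$.

1. (*Square-Root Law*). When meters and devices occupy the same buses, the least number of frequencies for almost sure recovery is within one of $\lfloor\sqrt{6c}\rfloor+2$.
2. (*Linear Law*). One additional monitored bus raises this number to between $c$ and $3c+3$. In that case the $N$ frequencies of [1] are all necessary once $c\ge N$.
3. (*Closed Loop*). For strictly convex costs, the reduced frequency set retains the form of the stability and robustness guarantees in [1]. The lower bounds extend to the controllers of Definition 2, which need not estimate anything.
4. (*General Lines*). With arbitrary impedances, both growth rates persist if all devices control active and reactive power. The square-root rate also persists if all control only reactive power.

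The closest general results concern recovery of structured matrices from matrix-vector products [7]–[9]. Amsel et al. [8] approximate a matrix from a family with covering number $\Gamma$ using $\tilde O(\sqrt{\log\Gamma})$ adaptive products with the matrix and its transpose. Our families have at least $N$ parameters, so that bound grows at least like $\sqrt N$. Our probes are nonadaptive, and their number is independent of $N$ when all devices are metered. Unlike [8], we do not treat matrices outside the model class.

Section II states the problem, Section III constructs the controller, and Section IV gives its guarantees and the lower bounds. Section V concludes, and the proofs are in the Appendix.

**Notations.** $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $J_j$ is row $j$ of $J$, written as a column. $\|z\|_{\mathcal A}$ is the distance from $z$ to $\mathcal A$. We abbreviate "almost surely" to a.s.

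## II. Problem Formulation and Preliminaries

### A. Network Model and Optimal Voltage Control

A network is a finite connected graph with a substation bus $0$. Parallel lines are allowed. Its number of *loops* is the number of lines minus the number of buses plus one, which is the dimension of its space of circulations.

Let $\mathcal C$ be the set of $N$ device buses and $\mathcal M$ the set of monitored buses. Both are nonempty and exclude the substation. Write

$$n:=|\mathcal C\cap\mathcal M|,\qquad h:=|\mathcal C\setminus\mathcal M|$$

for the numbers of metered and unmetered devices.

We use the standard linearization $v=v^0+\mathrm{Re}(Z)p+\mathrm{Im}(Z)q$, where $Z$ is the inverse of the admittance Laplacian with bus $0$ deleted [10]. Until Section IV-C we make the following assumption.

**Assumption 1.** All lines have the same R/X ratio and positive reactances $\ell_e$. Each device controls one reactive injection $x_i$. The network has at most $c$ loops, and only $c$, $\mathcal C$ and $\mathcal M$ are known about it.

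Then $X:=\mathrm{Im}(Z)$ is the inverse reduced Laplacian with weights $1/\ell_e$. The monitored voltages are

$$v(x)=v^0+Jx,\qquad J:=X_{\mathcal M,\mathcal C}.$$

Given a box $\mathcal X$ and a cost $F$, the optimal voltage control problem of [1] is

$$\min_{x\in\mathcal X}F(x)\quad\text{s.t.}\quad \underline v\le v(x)\le\bar v. \tag{1}$$

### B. Probing with Shared Frequencies

Let $s(t):=(\sin k\omega t)_{k=1}^K$ and $U\in\mathbb R^{N\times K}$. The devices inject

$$\hat x=x+aUs(t).$$

For frozen $x$, the average of $\frac2a v(\hat x)s^\top$ is $JU$. The design in [1] corresponds to $K=N$ and $U=I$. As there, each frequency carries one sinusoid. If cosines are also used, $K$ counts waveforms.

**Definition 1.** $K^*$ is the least $K$ for which there are a random matrix $U$ and a Borel map $\Phi$, both independent of the network, such that $\Phi(U,JU)=J$ a.s. for each network satisfying Assumption 1.

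### C. Preliminaries on Semialgebraic Sets

We use three standard facts [11, Chs. 2, 3, 6, 7].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic and have finitely many connected components.
- **(S2)** A semialgebraic surjection has a semialgebraic right inverse.
- **(S3)** The domain of a semialgebraic map is a finite disjoint union of semialgebraic $C^1$ submanifolds, on each of which the map is $C^1$.

## III. Algorithm Design

### A. Recovery of the Sensitivities

An unmetered device receives its own frequency, which reveals its column of $J$. It remains to treat the case $\mathcal C\subseteq\mathcal M$.

For a given network, let $\mathcal T$ be the image of the derivative of the map $(\ell_e)\mapsto J$. Its dimension can grow with $N$. The key observation is that two probes remove this growth.

**Lemma 1.** *Suppose $\mathcal C\subseteq\mathcal M$. For almost every $u_1,u_2\in\mathbb R^N$,*

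$$\dim\{D\in\mathcal T: Du_1=Du_2=0\}\le 3c.$$

Each further random probe removes at least one remaining dimension. If $\mathcal M=\mathcal C$, the matrices are symmetric and the dimension falls faster. The next lemma is an elementary exact counterpart of the square-root bound for linear families in [8].

**Lemma 2.** *Let $\mathcal L$ be a linear space of symmetric matrices with $\dim\mathcal L<(k+1)(k+2)/2$. For almost every $u_1,\dots,u_k$, no nonzero member of $\mathcal L$ annihilates all of them.*

These lemmas leave finitely many candidates for $J$, and one last probe selects the right one.

**Theorem 1.** (Upper Bounds.) *Under Assumption 1,*

$$K^*\le\begin{cases}h+\min\{n,\lfloor\sqrt{6c}\rfloor+3\},&\mathcal M\subseteq\mathcal C,\\ h+\min\{n,\,3c+3\},&\text{otherwise.}\end{cases}$$

*The decoder $\Phi$ can be taken semialgebraic.*

The proofs are in Appendix A.

### B. Voltage Control Algorithm

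Draw $U$ as in Theorem 1 and multiply it by a scalar so that each row has $1$-norm at most one. Let $\hat{\mathcal X}$ be $\mathcal X$ shrunk by $a$ on every side, as in [1]. Then $x\in\hat{\mathcal X}$ implies $\hat x\in\mathcal X$.

The decoder $\Phi(U,\cdot)$ may be discontinuous, but it is the pointwise limit of polynomial maps $\Psi_m$ that do not depend on the network. To see this, exhaust each manifold in (S3) by increasing compact sets. The decoder is continuous on the union of the $m$-th sets, so a polynomial approximates it there within $1/m$.

The controller is

$$
\begin{aligned}
\dot x&=k_x\big[\mathrm{Proj}_{\hat{\mathcal X}}\big(x-\alpha_x(\nabla F(x)+\Psi_m(\Xi)^\top(\lambda^+-\lambda^-))\big)-x\big],\\
\dot\lambda^+&=k_\lambda\big[(\lambda^++\alpha_\lambda(\mu-\bar v))_+-\lambda^+\big],\\
\dot\lambda^-&=k_\lambda\big[(\lambda^-+\alpha_\lambda(\underline v-\mu))_+-\lambda^-\big],\\
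\epsilon\dot\Xi&=-\Xi+\tfrac2a v^{\rm mea}s^\top,\qquad \epsilon\dot\mu=-\mu+v^{\rm mea}.
\end{aligned}\tag{2}
$$

All gains are positive, and $v^{\rm mea}=v(\hat x)+d(t)$ includes measurement noise $d$. This is the controller of [1] with shared frequencies and a decoder after the filter. It uses the same broadcasts, but the devices must share $U$ and a clock.

## IV. Performance Analysis

### A. Stability and Robustness

**Assumption 2.** $F$ is strictly convex with locally Lipschitz gradient. The set $\hat{\mathcal X}$ is compact and contains a point satisfying the voltage limits strictly.

Let $z:=(x,\lambda^+,\lambda^-)$ and $\hat{\mathcal Z}:=\hat{\mathcal X}\times\mathbb R_+^{2|\mathcal M|}$. Let $\hat{\mathcal A}$ be the saddle point set of (1) over $\hat{\mathcal X}$. Assumption 2 makes it nonempty and compact.

**Theorem 2.** (Semi-Global Practical Asymptotic Stability.) *Fix a network and $a>0$ satisfying Assumptions 1 and 2. For almost every draw of $U$, there is a class-$\mathcal{KL}$ function $\beta$ with the following property. Given $\nu>0$ and a compact set of initial states with $z(0)\in\hat{\mathcal Z}$, take $m$ sufficiently large, then $\epsilon$ sufficiently small, and then $1/\omega$ and $\sup_t\|d(t)\|$ sufficiently small. The solutions of (2) satisfy*

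$$\hat x(t)\in\mathcal X,\qquad \|z(t)\|_{\hat{\mathcal A}}\le\beta(\|z(0)\|_{\hat{\mathcal A}},t)+\nu\qquad\forall t\ge0.$$

The proof is in Appendix B.

**Remark 1.** Reference [1] asks only for convexity, but some strictness is needed. With one device, a linear cost and one binding voltage limit, P-PDGD is an undamped oscillator near an optimum in the interior of the box.

### B. Lower Bounds

The first construction shows that about $r^2/6$ loops free all the sensitivities among $r$ devices. A complete graph would use about $r^2/2$.

**Lemma 3.** *If $1\le r\le\lfloor\sqrt{6c}\rfloor+1$, there is a graph with at most $c$ loops and $r$ metered devices whose sensitivity matrices fill a nonempty open set of symmetric $r\times r$ matrices.*

The second construction hides an entire row of $J$ from the meters at the devices.

**Lemma 4.** *For each $r\ge1$ there is a graph with $r$ loops, $r$ metered devices and one further monitored bus $j$ with the following property. Its reactances can be varied so that $X_{\mathcal C,\mathcal C}$ stays constant while $J_j$ fills a nonempty open subset of $\mathbb R^r$.*

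A controller might reach the optimum without recovering $J$. The next definition covers this possibility. It includes the reduced dynamics through which stability is proved in [1].

**Definition 2.** A *demodulating controller* consists of a fixed $U$ and averaged dynamics

$$\dot\zeta=G(\zeta,v(x),JU),\qquad x=\chi(\zeta),$$

on a closed subset of a Euclidean space. The maps $\chi$ and $G(\cdot,\cdot,Y)$, for each $Y$, are locally Lipschitz. Take $F=\frac12\|x\|^2$, $\mathcal X=[-1,1]^N$ and fixed limits $\underline v<\bar v$. The controller *solves* $J$ if, for every $v^0$ making (1) strictly feasible and every initial state, the trajectory is complete and bounded and $x(t)$ tends to the optimizer.

**Theorem 3.** (Lower Bounds.) *Under Assumption 1, let $r$ be $h$, or $\min\{n,\lfloor\sqrt{6c}\rfloor+1\}$, or, if $\mathcal M\not\subseteq\mathcal C$, $\min\{n,c\}$. There is a nonempty set $\mathcal O$ of sensitivity matrices, open in an affine space, such that the following hold for $K<r$.*

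1. *For almost every $J\in\mathcal O$, a given measurable estimator using $K$ probing vectors returns $J$ with probability zero. The vectors may be random and may depend on earlier responses.*
2. *If $r\ge2$, then for any demodulating controller with $K$ frequencies, every subset of $\mathcal O$ of positive measure contains a matrix that it does not solve.*

The proofs are in Appendices C–E. Together with Theorem 1 they give the main result.

**Corollary 1.** *Under Assumption 1,*

$$
\begin{aligned}
\min\{N,\lfloor\sqrt{6c}\rfloor+1\}&\le K^*\le\min\{N,\lfloor\sqrt{6c}\rfloor+3\} &&\text{if }\mathcal M=\mathcal C,\\
\min\{N,c\}&\le K^*\le\min\{N,3c+3\} &&\text{if }\mathcal M\supsetneq\mathcal C.
\end{aligned}
$$

*For arbitrary placements, $K^*$ has order $\min\{N,1+h+\sqrt c\}$ if $\mathcal M\subseteq\mathcal C$, and order $\min\{N,1+h+c\}$ otherwise.*

**Remark 2.**

- For 1000 metered devices and 50 loops, the design in [1] uses 1000 frequencies. The optimal number is between 18 and 20. With one further monitored bus it is between 50 and 153.
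- Definition 2 requires fixed amplitudes. Part 2 of Theorem 3 makes no claim about controllers that change $U$ with their state.

### C. Arbitrary Line Impedances

Now allow any nonnegative resistances and positive reactances, and define $K^*$ for this larger class.

**Theorem 4.** (General Lines.) *Consider networks with at most $c$ loops.*

1. *If every device controls both active and reactive power, $K^*$ is at most twice the bound of Theorem 1.*
2. *If every device controls only reactive power and $\mathcal M\subseteq\mathcal C$, then $K^*\le h+\lfloor\sqrt{12c}\rfloor+9$.*

*In both cases $K^*\ge r$ for each $r$ in Theorem 3.*

The proof is in Appendix F.

## V. Conclusion

In the linearized model with a common R/X ratio and metered devices, the loops determine how many probing frequencies are needed. Up to the cap $N$, the number is $\sqrt{6c}+O(1)$ when meters and devices coincide, and of order $1+c$ with further meters. These bounds concern information only. We give no efficient decoder, no quantitative noise margin and no result for the nonlinear AC equations. The best constant in the linear law also remains open.

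## Appendix

### A. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** For each bus $b$, let $w(b)\in\mathbb R^N$ list its voltage responses to unit injections at the devices, so $w(0)=0$. For an oriented line $e=(b,b')$, put $f_e:=(w(b)-w(b'))/\ell_e$. The vector-valued flow $f$ is conserved outside $\mathcal C\cup\{0\}$.

A variation $\delta=(\delta_e)$ of the reactances produces first-order variations $(w',f')$. They are the unique solution of

$$w'(b)-w'(b')=\delta_ef_e+\ell_ef_e',\qquad w'(0)=0,\qquad f'\text{ is a circulation}. \tag{3}$$

The corresponding member $D(\delta)$ of $\mathcal T$ has rows $w'(j)$, $j\in\mathcal M$.

Define $\pi(y):=(y^\top u_1,y^\top u_2)$. For almost every $u_1,u_2$, this map sends nonzero $f_e$ to nonzero vectors and nonparallel pairs of them to nonparallel pairs. It is then injective on the union of lines $\Omega:=\bigcup_e\mathbb Rf_e$.

Let $\Delta:=\{\delta:D(\delta)u_1=D(\delta)u_2=0\}$. For $\delta\in\Delta$, the function $p:=\pi w'$ vanishes on $\mathcal M\cup\{0\}$. We find a subspace of codimension at most $3c$ in $\Delta$ on which $D(\delta)=0$.

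**Step 1)** *Fix the flows.* The flow $\pi f'$ is an $\mathbb R^2$-valued circulation, so at most $2c$ linear conditions make it vanish. Under these conditions,

$$p(b)-p(b')=\delta_e\,\pi f_e. \tag{4}$$

**Step 2)** *Fix the moments.* By (4), the number

$$t_e:=\det(p(b),\pi f_e)=\det(p(b'),\pi f_e)$$

is well defined, and it is linear in $\delta$. The net outflow of $t$ at $b$ is the determinant of $p(b)$ with the net outflow of $\pi f$. The first vector vanishes on $\mathcal C\cup\{0\}$ and the second vanishes elsewhere. Hence $t$ is a circulation, and at most $c$ more conditions give $t=0$. (This conservation law is the torque balance of statics, also used for plane tropical curves [12].)

**Step 3)** *Lift to all injections.* Now $p(b)\in\mathbb R\,\pi f_e$ whenever $e$ meets $b$ and $f_e\ne0$. Also, $p$ is constant across lines with $f_e=0$. By connectedness, every $p(b)$ has a unique preimage $P(b)\in\Omega$.

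If $f_e\neq0$, both $P(b)$ and $P(b')$ lie in $\mathbb Rf_e$, so (4) gives $P(b)-P(b')=\delta_ef_e$. The same identity holds if $f_e=0$. Thus $(P,0)$ solves (3), and $w'=P$. Since $P$ vanishes on $\mathcal M$, we get $D(\delta)=0$. ∎

**Proof of Lemma 2.** Take independent standard Gaussian vectors $u_1,u_2,\dots$. Let $\mathcal L_j$ be the subspace of $\mathcal L$ annihilating the first $j$ of them. The numbers

$$d_j:=\dim\mathcal L_{j-1}-\dim\mathcal L_j=\dim(\mathcal L_{j-1}u_j)$$

are a.s. constant, since ranks are determined by polynomial minors. Symmetry of the matrices gives

$$\mathcal L_ju_{j+1}\subseteq(\mathcal L_{j-1}u_{j+1})\cap u_j^\perp .$$

If $\mathcal L_{j-1}\ne0$, the space $\mathcal L_{j-1}u_{j+1}$ a.s. has dimension $d_j\ge1$. It is independent of $u_j$, so it is a.s. not contained in $u_j^\perp$. Therefore $d_{j+1}\le d_j-1$.

If $\mathcal L_k\neq0$, then $d_{k+1}\ge1$ and $\dim\mathcal L\ge1+2+\dots+(k+1)$, a contradiction. ∎

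**Proof of Theorem 1.** As explained in Section III-A, we may assume $h=0$. The choice $U=I$ gives $K^*\le n$. For the other bound, put $k=\lfloor\sqrt{6c}\rfloor$ if $\mathcal M=\mathcal C$ and $k=3c$ otherwise. Let $U=[U',u]$ be standard Gaussian, where $U'$ has $k+2$ columns.

For any fixed network, $D\mapsto DU'$ is a.s. injective on $\mathcal T$. Indeed, the first two columns leave dimension at most $3c$ by Lemma 1. If $\mathcal M=\mathcal C$, Lemma 2 applies because $(k+1)(k+2)/2>3c$. Otherwise each further column a.s. lowers a positive dimension by at least one.

Let $\mathcal S$ be the set of all admissible $J$. At buses outside $\mathcal M\cup\{0\}$ we can remove leaves and merge lines in series, discarding any self-loop, without changing $J$. If $b$ such buses remain, each has degree at least three. The number $E$ of lines then satisfies

$$2E\ge3b+|\mathcal M|+1,\qquad E\le b+|\mathcal M|+c,$$

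and therefore

$$E\le2|\mathcal M|-1+3c. \tag{5}$$

So $\mathcal S$ is a finite union of rational images of positive orthants. By (S2) and (S3), it is a finite union of semialgebraic $C^1$ submanifolds $\mathcal S_\alpha$, each realized on one graph by reactances that depend on $J$ in a $C^1$ way. By the chain rule, the tangent space of $\mathcal S_\alpha$ at $J$ lies in the space $\mathcal T$ of that realization.

Given data $[Y',y]$, list the isolated points of each fiber $\{J'\in\mathcal S_\alpha:J'U'=Y'\}$. The list is finite by (S1). Let $\Phi$ return its member with $J'u=y$ if there is exactly one, and zero otherwise. This map is semialgebraic.

Fix the true $J\in\mathcal S_\alpha$. A.s. the map $J'\mapsto J'U'$ on $\mathcal S_\alpha$ is an immersion at $J$, so $J$ is on the list. The list is independent of $u$, so a.s. $J'u\ne Ju$ for each of its other members. ∎

### B. Proof of Theorem 2

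**Step 1)** *The ideal dynamics.* Replace $\Psi_m(\Xi)$ by $J$ and $\mu$ by $v(x)$. Let $L$ be the Lagrangian of (1) and $H:=(\nabla_xL,-\nabla_\lambda L)$, a monotone and locally Lipschitz map. For each block $b\in\{x,\lambda\}$ we have $\dot z_b=k_by_b$, where

$$y_b:=\mathrm{Proj}_{\hat{\mathcal Z}_b}(z_b-\alpha_bH_b)-z_b.$$

Convexity makes $\hat{\mathcal Z}$ invariant, both here and in (2). We use Fukushima's gap function [13],

$$g_b:=\max_{w\in\hat{\mathcal Z}_b}\Big\{\langle H_b,z_b-w\rangle-\frac{\|w-z_b\|^2}{2\alpha_b}\Big\}\ge0 .$$

Fix $z^*\in\hat{\mathcal A}$ and put $R_b:=\langle H_b+y_b/\alpha_b,y_b\rangle$. The projection inequality, tested at $z_b$ and at $z_b^*$, gives

$$R_b\le0,\qquad R_b\le-\langle H_b+y_b/\alpha_b,z_b-z_b^*\rangle .$$

Let $k_0:=\min_bk_b$. The maximum defining $g_b$ is attained only at $z_b+y_b$. Differentiating it and using monotonicity, we obtain for almost all $t$

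$$\sum_bk_b\dot g_b=-\langle\dot H,\dot z\rangle+\sum_bk_b^2R_b\le k_0^2\sum_bR_b .$$

Hence $V:=k_0^{-2}\sum_bk_bg_b+\sum_b\|z_b-z_b^*\|^2/(2\alpha_bk_b)$ satisfies

$$\dot V\le-\langle H(z),z-z^*\rangle=-\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle-\langle H(z^*),z-z^*\rangle .$$

The last two inner products are nonnegative, and $V(z^*)=0$. Thus every saddle point is stable and all trajectories are bounded.

Both inner products vanish on a limit set. The first gives $x=x^*$, by strict convexity. The second then gives complementary slackness, and $\dot x=0$ gives stationarity. So $\hat{\mathcal A}$ is globally asymptotically stable in $\hat{\mathcal Z}$.

We now apply a standard robustness result [14, Thm. 7.12, Lemma 7.20]. For a continuous vector field on a closed set with a globally asymptotically stable compact set, there is a continuous $\beta\in\mathcal{KL}$ with the following property. For each compact set of initial states and each $\nu>0$, there is $\delta>0$ such that the bound $\beta+\nu/2$ holds under all perturbations of the vector field of size at most $\delta(1+\|z\|)$.

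**Step 2)** *The filters.* In (2), $\|\dot x\|\le k_x\,\mathrm{diam}\,\hat{\mathcal X}$, and

$$\tfrac2av^{\rm mea}s^\top=JU+JU(2ss^\top-I)+\tfrac2av(x)s^\top+\tfrac2ads^\top .$$

Both $s$ and $2ss^\top-I$ have primitives of size $O(1/\omega)$. Variation of constants and integration by parts give, for $\epsilon\le1$,

$$\|\Xi-JU\|+\|\mu-v(x)\|\le C\Big(e^{-t/\epsilon}+\epsilon+\frac1{\epsilon\omega}+\sup\|d\|\Big), \tag{6}$$

where $C$ is independent of $m,\epsilon,\omega$. Consequently $\dot z$ is uniformly bounded when $\epsilon\omega\ge1$ and $\|d\|\le1$, and solutions are complete.

**Step 3)** *Combination.* By Theorem 1, a.s. $\Psi_m(JU)\to J$. Choose the parameters in the stated order. By (6) and continuity of $\Psi_m$, for $t\ge\sqrt\epsilon$ the $z$-dynamics are a perturbation of the size allowed in Step 1. Before that time, $z$ moves by $O(\sqrt\epsilon)$. Since $\beta$ is uniformly continuous on each strip $[0,R]\times[0,\infty)$, this initial interval adds at most $\nu/2$ for small $\epsilon$. ∎

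### C. Proof of Lemma 3

Call the substation and the devices *terminals*. The response matrix $\Lambda$ is the Schur complement of the weighted Laplacian onto the $t=r+1$ terminals. Its off-diagonal entries determine it. Deleting the substation and inverting gives $J$.

Call a graph *full* if these off-diagonal entries fill a nonempty open subset of $\mathbb R^{\binom t2}$. It suffices to find a full graph with at most $c$ loops. A point, a line and a three-spoke star are full for $t=1,2,3$. We extend a full graph from $t$ to $t+3$ terminals. Attaching pendant lines at terminals, as we do below, is one of the operations in [6].

**Step 1)** *Construction.* Split the old terminals into two sets $I_1,I_2$ of size $\lfloor t/2\rfloor$, leaving one over if $t$ is odd. Add a three-spoke star whose leaves are the new terminals.

Join each $i\in I_k$ to its own interior point of spoke $k$ by a line of weight $\theta g_i$. Join the leftover terminal, if any, to an interior point of spoke 1 and to leaf 3, also with weights proportional to $\theta$. Finally, attach a pendant line of reactance $s_i$ to each $i\in I_1\cup I_2$ and move that terminal to its free end.

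This adds $t-1$ loops if $t$ is even, and $t$ loops if $t$ is odd.

**Step 2)** *Weak coupling.* Let $S:=\mathrm{diag}(s_i)$, with a zero for the leftover terminal, and let $\Lambda^{\rm star}$ be the response of the star. In the uncoupled star, the potential at the attachment point of $i$ is $\gamma_i^\top$ times the vector of leaf potentials, for some $\gamma_i\in\mathbb R^3$. Let $B$ be the $t\times3$ matrix with rows $g_i\gamma_i^\top$. The leftover row is a sum of two such terms.

At $\theta=0$, potentials $V$ at the moved terminals produce potentials $(I+S\Lambda)^{-1}V$ at the old ones. Differentiating the minimum Dirichlet energy in $\theta$ shows that the old-old, new-new and old-new blocks of the new response are

$$\Lambda(I+S\Lambda)^{-1}+O(\theta),\qquad\Lambda^{\rm star}+O(\theta),\qquad-\theta(I+\Lambda S)^{-1}B+O(\theta^2).$$

Divide the last block by $-\theta$. The resulting map into the off-diagonal entries is analytic near $\theta=0$, $S=0$. We show that its derivative in the parameters other than $\theta$ is onto at such a point with equal spokes.

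**Step 3)** *Rank.* Varying $\Lambda$ covers the first block and changes nothing else. Varying the spoke reactances covers the second block, which the remaining parameters do not affect. It remains to cover the third block with those parameters.

An attachment at fraction $\tau_i\in(0,1)$ along spoke $k$ has $\gamma_i=(1-\tau_i)\mathbf 1/3+\tau_ie_k$. Varying $g_i$ and $\tau_i$ therefore moves row $i$ freely in the plane $\mathrm{span}\{\mathbf 1,e_k\}$. The leftover row moves freely in $\mathbb R^3$.

Varying $s$ by $s'$ changes row $i$ by $-\sum_l\Lambda_{il}s_l'g_l\gamma_l^\top$. Modulo the plane of row $i\in I_k$, this is

$$-\Big(\sum_{l\in I_{3-k}}\Lambda_{il}\,g_l\tau_l\,s_l'\Big)e_{3-k}^\top .$$

These variations cover all remaining directions when $\Lambda_{I_1,I_2}$ is nonsingular. We can arrange this because the old graph is full. Surjectivity persists for small positive $\theta$ and $s_i$, so the new graph is full.

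**Step 4)** *Count.* Let $c_r$ be the number of loops used for $r$ devices, and put $d_r:=6c_r-(r-1)^2$. Then $(d_0,d_1,d_2)=(-1,0,-1)$. Step 1 gives $d_{r+3}=d_r-3$ for odd $r$ and $d_{r+3}=d_r+3$ for even $r$. By induction, $d_r\le2$ for odd $r$ and $d_r\le-1$ for even $r$. If $(r-1)^2\le6c$, then $6c_r\le6c+2$, so $c_r\le c$. ∎

### D. Proof of Lemma 4

**Step 1)** *A ladder.* For $k=0,\dots,r$, form a rung $A_kP_kB_k$ whose halves $A_kP_k$ and $P_kB_k$ have reactances $1+\eta_k$ and $1-\eta_k$, with $\eta_0=0$. For $k=1,\dots,r$, add rails $A_{k-1}A_k$ and $B_{k-1}B_k$ with reactances $\rho_k+\sigma_k$ and $\rho_k-\sigma_k$, where $\rho_k>0$.

The substation is $P_0$. Device $i$ hangs from $P_i$ by a pendant line, and the further monitored bus is $j=A_r$. There are $r$ loops.

Inject $q_i$ at $P_i$, and put $q_0:=-\sum_{i\ge1}q_i$ and $T_k:=\sum_{i\ge k}q_i$. Every feasible flow has rail flows $T_k/2\pm y_k$ toward the substation, for some $y\in\mathbb R^r$. The flows from $P_k$ to $A_k$ and $B_k$ are then $q_k/2\pm(y_k-y_{k+1})$, with $y_0=y_{r+1}=0$. The energy of this flow is

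$$\frac12\sum_{k=1}^r\rho_kT_k^2+\frac12\sum_{k=0}^rq_k^2+2y^\top Qy+2y^\top\sum_{i=1}^rq_ib^i .$$

Here $Q$ is tridiagonal with diagonal entries $2+\rho_k$ and adjacent entries $-1$, and

$$b^i:=\sum_{k\le i}\sigma_ke_k+\eta_i(e_i-e_{i+1}),\qquad e_{r+1}:=0 .$$

By Thomson's principle, the actual flow has $y=-\frac12Q^{-1}\sum_iq_ib^i$, and

$$X_{P_iP_l}=\frac12\Big(1+\delta_{il}+\sum_{k\le\min(i,l)}\rho_k-(b^i)^\top Q^{-1}b^l\Big), \tag{7}$$

where $\delta_{il}$ is the Kronecker symbol.

**Step 2)** *Balancing.* The inverse of the tridiagonal matrix $Q$ has entries $Q^{-1}_{kl}=\psi_k\varphi_l$ for $k\le l$. Here $\psi$ and $\varphi$ solve $\xi_{k-1}+\xi_{k+1}=(2+\rho_k)\xi_k$, with

$$0=\psi_0<\psi_1<\dots<\psi_r,\qquad\varphi_1>\dots>\varphi_r>\varphi_{r+1}=0 .$$

Choose

$$\eta_i:=-\frac{\sum_{k\le i}\sigma_k\varphi_k}{\varphi_i-\varphi_{i+1}},$$

so that $\varphi^\top b^i=0$. All reactances are positive for small $\sigma$.

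For $i<l$, the vector $b^i$ is supported on indices at most $l$, and $b^r-b^l$ on indices at least $l$. Hence

$$(b^i)^\top Q^{-1}(b^r-b^l)=(\psi^\top b^i)\,\varphi^\top(b^r-b^l)=0 .$$

By (7), $X_{P_iP_l}=a_i:=X_{P_iP_r}$ whenever $i<l$. Thus $(a_i)$ determines all off-diagonal entries of $X_{\mathcal C,\mathcal C}$.

**Step 3)** *The monitored row.* The voltage drop along $P_rA_r$ gives

$$J_{ji}-a_i=\tfrac12(1+\eta_r)\big(\varphi_r\,\psi^\top b^i-\delta_{ir}\big).$$

Consider the map $(\rho,\sigma)\mapsto\big((a_i),(J_{ji}-a_i)\big)$ at $\sigma=0$. Its Jacobian is block diagonal. The $\rho$-block is triangular with diagonal entries $1/2$.

The $\sigma$-block is also triangular. For $i<r$, its diagonal entry is

$$\frac{\varphi_r}2\Big(\psi_i+\varphi_i\frac{\psi_{i+1}-\psi_i}{\varphi_i-\varphi_{i+1}}\Big)>0 .$$

For $i=r$ it is $1/2$, because $\partial\eta_r/\partial\sigma_r=-1$ and $\partial b^r/\partial\sigma_r=0$.

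By the inverse function theorem, $J_j$ can range over an open set while all $a_i$ stay fixed. Small changes of the pendant reactances keep the diagonal of $X_{\mathcal C,\mathcal C}$ fixed and affect no other entry of $J$. ∎

### E. Proof of Theorem 3

For the second and third values of $r$, use Lemmas 3 and 4. For $r=h$, place the unmetered devices along a line from the substation to a monitored bus, and vary their positions. In each case, connect every unused device or monitored bus directly to the substation.

This gives a nonempty open subset $\mathcal O$ of an affine space $J_0+\mathcal L$. The space $\mathcal L$ consists either of all symmetric matrices on an $r\times r$ block, or of all matrices supported on $r$ given entries of one row $j$.

For any $K<r$ probing vectors, some $w\ne0$ supported on the $r$ relevant devices is orthogonal to all of them. So $\mathcal L$ contains a nonzero $D$ with $DU=0$, namely $ww^\top$ or $e_jw^\top$.

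**Part 1.** Draw $J$ from a nondegenerate Gaussian law on $J_0+\mathcal L$, and fix the estimator's random seed. Condition successively on the responses. Each probe is determined by earlier responses, so the conditional law remains a nondegenerate Gaussian on the affine set of consistent matrices. That set has positive dimension. The estimator therefore succeeds with probability zero, and Fubini's theorem gives the claim.

**Part 2.** Fix $U$ and $D$, and choose $j$ with $D_j\ne0$. Since $r\ge2$, the matrices with $J_j\in\mathbb Rw$ form a null set. By Fubini's theorem, any set of positive measure contains distinct matrices $J$ and $J'=J+tD$ outside this null set. They satisfy $JU=J'U$, and their $j$-th rows are linearly independent.

Take $x^*=\theta J_j$ in the interior of $\mathcal X$, with $\theta>0$. Choose the two offsets so that both networks have the same voltages at $x^*$, with bus $j$ at its lower limit and all others strictly within limits. Both problems are strictly feasible. By the KKT conditions, $x^*$ is optimal for $J$ and is not optimal for $J'$.

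Suppose the controller solves $J$. The limit set of any trajectory is nonempty and invariant, so it contains a trajectory with $x\equiv x^*$. Along it, the controller receives the same inputs from both networks. It is therefore also a trajectory for $J'$, and the controller does not solve $J'$. ∎

### F. Proof of Theorem 4

The lower bounds follow by restricting to lossless networks.

**Part 1.** Apply the same real $U$ to the active and reactive injections, on separate frequencies. This reveals $Z_{\mathcal M,\mathcal C}U$.

Lemmas 1 and 2 hold over $\mathbb C$, with impedances in place of $\ell_e$, complex dimensions, and the bilinear product $y^\top u$. Equation (3) remains uniquely solvable because the reduced admittance matrix has negative definite imaginary part. The genericity arguments remain valid because a nonzero complex polynomial is a.s. nonzero at a real Gaussian point. The proof of Theorem 1 then applies, with $\mathbb C$ identified with $\mathbb R^2$.

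**Part 2.** Only $\mathrm{Im}(Z)$ is now observed. We use an elimination argument that is known for sparsity patterns [9], [15], adapted here to general linear spaces.

**Lemma 5.** *Let $\mathcal L$ be a linear space of real symmetric $n\times n$ matrices whose restriction to each $s\times s$ principal block has dimension at most $\kappa(s)$. If $K\ge\min\{s,\lfloor2\kappa(s)/s\rfloor\}$ for all $1\le s\le n$, then $D\mapsto DU$ is injective on $\mathcal L$ for almost every $U\in\mathbb R^{n\times K}$.*

*Proof.* Injectivity is the nonvanishing of some minor, so it suffices to find one $U$. We use induction on $n$, the case $n=0$ being trivial.

Let $\mathcal V_i$ consist of the members of $\mathcal L$ supported on row and column $i$. Choose $\dim\mathcal V_i$ entries $(i,j)$ that are coordinates on $\mathcal V_i$. After reversing the index order if necessary, at least half of all chosen entries have $j\ge i$. Members of $\mathcal V_1+\dots+\mathcal V_{i-1}$ vanish on the entries $(i,j)$ with $j\ge i$. Hence $\dim\mathcal L\ge\frac12\sum_i\dim\mathcal V_i$. Since also $\dim\mathcal V_i\le n$, some $i$ has $\dim\mathcal V_i\le K$.

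Let $\mathcal L_0$ be a complement of $\mathcal L\cap\mathbb Re_ie_i^\top$ in $\mathcal L$. Take $U$ with row $i$ zero and the other rows generic. If $D\in\mathcal L_0$ and $DU$ vanishes outside row $i$, the induction hypothesis gives $D\in\mathcal V_i\cap\mathcal L_0$. This space has dimension at most $K$, and its members are determined by the off-diagonal entries of row $i$. So $D\mapsto DU$ is injective on it, and hence on $\mathcal L_0$. This finishes the proof if $e_ie_i^\top\notin\mathcal L$.

Otherwise $\dim(\mathcal V_i\cap\mathcal L_0)\le K-1$, so some $w\in\mathbb R^K$ has $e_iw^\top\notin\mathcal L_0U$. Put $U_\theta:=U+\theta e_iw^\top$. The map $(D,t)\mapsto DU_\theta+te_iw^\top$ is injective on $\mathcal L_0\times\mathbb R$ at $\theta=0$, and hence for small $\theta\neq0$. Its value is $(D+\frac t\theta e_ie_i^\top)U_\theta$, so $U_\theta$ works. ∎

To finish Part 2, assume $h=0$ as before. By (5), each $s\times s$ principal block of $J$ depends on at most $2s-1+3c$ series sums of impedances. Thus $\mathcal T$ satisfies the hypothesis of Lemma 5 with $\kappa(s)=4s+6c$. Since

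$$\min\{s,\,8+12c/s\}\le8+\sqrt{12c},$$

$\lfloor\sqrt{12c}\rfloor+8$ Gaussian probes are a.s. injective on $\mathcal T$. One more probe gives recovery, as in the proof of Theorem 1. ∎
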